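\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{Example}{Example}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lx}{\underline{x}}
\newcommand{\ux}{\overline{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf On the optimal tightness of decomposition functions\\ for general image cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

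\begin{abstract}
A decomposition function encloses the image of a box in an order interval. For orthant orders, one decomposition function is known to give the narrowest enclosure on every box. In this paper, we keep the element-wise order on the domain, order the image space $\R^n$ by an arbitrary proper cone, and measure width by a strictly positive linear functional. For locally bounded functions of four or more variables, we determine exactly the worst-case factor by which the best decomposition function exceeds the narrowest enclosure. It is $1$ only for simplicial cones, $n-1$ for the Lorentz cone and every other norm cone with width measured along the axis, and $d$ for the $d\times d$ semidefinite cone with width measured by the trace. A single smooth function of four variables is a worst case for all cones in $\R^n$. For norm cones, we then show that the factor is bounded by an absolute constant for two variables, and that no such constant exists for three.
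\end{abstract}

\section{Introduction}

A function is mixed monotone if it is the diagonal of a function that increases in one argument and decreases in the other. Two evaluations of such a decomposition function enclose the image of a whole box. This is the basis of its use in reachability analysis and abstraction \cite{CA}, where one wants the enclosures to be narrow.

Yang, Mickelin and Ozay \cite{YMO} formulate mixed monotonicity for proper cones, and construct decomposition functions from derivative bounds and from bounded variation. Their constructions work element-wise, with an orthant order on the image space, and they conclude by asking for better cones and better decompositions. For orthants, the best decomposition is now known. Yang and Ozay \cite{YO} gave one that returns the smallest enclosing box of the image of every box, and Abate, Dutreix and Coogan \cite{ADC} treated continuous time. Tractable substitutes are studied in \cite{KY}. A linear change of coordinates extends the theory to simplicial cones \cite{AC}, and monotone systems on other polyhedral cones are studied in \cite{JC}.

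These tight constructions rely on least upper bounds, which exist in general only for simplicial cones \cite{AT,Kad}. For another cone, one can still look for the narrowest order interval around the image of each box. A decomposition function, however, must assign nested intervals to nested boxes. To our knowledge, the cost of this requirement has not been determined. It limits every possible improvement of the constructions in \cite{YMO}, whatever computation is allowed.

This paper makes two main contributions, both for an element-wise ordered domain and a linear measure of width. First, for functions of at least four variables, we show that the worst-case cost equals the value of an explicit conic program, for every proper image cone. The lower bound comes from one smooth function that does not depend on the cone. Secondly, we show that the number of variables matters. For norm cones in $\R^n$ the cost is $n-1$ with four variables but at most an absolute constant with two, and for the maximum norm it is at least $\frac14\lfloor\log_2 n\rfloor$ with three. We also observe that a non-simplicial order on the domain makes the cost infinite.

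\section{Preliminaries}

The domain $\R^m$ carries the element-wise order $\le$. A \emph{box} is a set $[\lx,\ux]=\{x:\lx\le x\le\ux\}$ with $\lx\le\ux$. The identity matrix is $\Id$.

\begin{defn} (Cone Order)
\normalfont
A cone $K\subseteq\R^n$ is \emph{proper} if it is closed, convex, pointed and solid. We write $a\preceq b$ if $b-a\in K$, and $[a,b]_K=\{v:a\preceq v\preceq b\}$. The dual cone is $K^*=\{p:p^Tk\ge0\ \forall k\in K\}$. The cone is \emph{simplicial} if it is generated by a basis.
\end{defn}

We use a classical fact \cite{AT}: a proper cone is simplicial iff its order is a lattice, and iff it has the \emph{interpolation property}, i.e., whenever $a,a'\preceq b,b'$ there is a $v$ with $a,a'\preceq v\preceq b,b'$.

\begin{defn} (Width)
\normalfont
Fix a proper cone $K$ and a vector $\phi$ in the interior of $K^*$. The \emph{width} of $[a,b]_K$ is $\phi^T(b-a)$. For a nonempty bounded set $S$, let $w(S)$ be the infimum of the widths of the order intervals containing $S$.
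\end{defn}

Note that $w(\conv S)=w(S)$ and that the sets $\{k\in K:\phi^Tk\le c\}$ are compact. A \emph{norm cone} is a cone
\[
K=\{(t,z)\in\R\times\R^{n-1}:\|z\|\le t\},\qquad n\ge2,
\]
for some norm $\|\cdot\|$. For such cones we always take $\phi=(1,0)$. The Euclidean norm gives the Lorentz cone. For the cone of real positive semidefinite $d\times d$ matrices, $d\ge 2$, we always measure width by the trace.

\begin{defn}\label{def:dec} (Decomposition Function)
\normalfont
A function $g:\R^m\times\R^m\to\R^n$ is a \emph{decomposition function} of $f:\R^m\to\R^n$ if $g(x,x)=f(x)$, and $g(x,y)\preceq g(x',y')$ whenever $x\le x'$ and $y'\le y$.
\end{defn}

It follows at once that \cite{CA}
\begin{equation}\label{eq:encl}
f([\lx,\ux])\subseteq[g(\lx,\ux),g(\ux,\lx)]_K,
\end{equation}
and that nested boxes receive nested enclosures.

\begin{defn} (Tightness)
\normalfont
A decomposition function $g$ of a locally bounded $f$ is \emph{$C$-tight} if, for every box,
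\[
\phi^T\big(g(\ux,\lx)-g(\lx,\ux)\big)\le C\,w\big(f([\lx,\ux])\big).
\]
Let $\tau_m(K,\phi)$ be the infimum of all $C$ such that every locally bounded $f:\R^m\to\R^n$ has a $C$-tight decomposition function.
\end{defn}

Adding a dummy variable shows that $\tau_m\le\tau_{m+1}$. The following known result settles the scalar case.

\begin{prop}\label{prop:scalar}
\normalfont (\cite{YO})
Every locally bounded $h:\R^m\to\R$ has a decomposition function whose values at $(\lx,\ux)$ and $(\ux,\lx)$ are the infimum and supremum of $h$ on $[\lx,\ux]$.
\end{prop}

To obtain it, eliminate the variables of $h$ in a fixed order, taking the supremum over $[y_j,x_j]$ if $y_j\le x_j$ and the infimum over $[x_j,y_j]$ otherwise. Each operation is increasing in $x_j$, decreasing in $y_j$, and increasing in its operand.

\section{Main Results}

We first construct a decomposition function for an arbitrary proper image cone, and then show that its guarantee cannot be improved. After that, we discuss functions of fewer than four variables and other orders on the domain.

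\subsection{An Upper Bound for Every Proper Cone}

Let $\theta=\theta(K,\phi)$ be the maximum of $\tr T$ over all $T\in\R^{n\times n}$ and $e\in\R^n$ satisfying
\begin{equation}\label{eq:primal}
\phi^Te=1,\qquad \pm Tk\preceq(\phi^Tk)\,e\quad\forall k\in K.
\end{equation}
The constraints force $e\in K$, so the feasible set is compact.

\begin{thm}\label{thm:upper}
For every $m$, every locally bounded $f:\R^m\to\R^n$ has a $\theta(K,\phi)$-tight decomposition function.
\end{thm}

\begin{proof}
We combine scalar decomposition functions using a dual solution of \eqref{eq:primal}.

Let $\Pi=\{M:MK\subseteq K\}$. Under the pairing $\tr(YM)$, the dual cone $\Pi^*$ consists of the finite sums of matrices $kp^T$ with $k\in K$ and $p\in K^*$. (This set of sums is closed because it has a compact base.) The order constraints in \eqref{eq:primal} read $e\phi^T\pm T\in\Pi$, and they hold strictly when $T=0$ and $e$ is interior to $K$. By conic duality \cite{BV}, there are $Y,Z\in\Pi^*$ such that
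\[
\tr T+\tr Y(e\phi^T-T)+\tr Z(e\phi^T+T)=\theta\,\phi^Te
\]
for all $T$ and $e$. That is,
\begin{equation}\label{eq:YZ}
Y-Z=\Id,\qquad \phi^T(Y+Z)=\theta\phi^T.
\end{equation}
Hence there are finitely many $k_i\in K$, $p_i\in K^*$ and $\epsilon_i=\pm1$ with
\begin{equation}\label{eq:dual}
\sum_i\epsilon_ik_ip_i^T=\Id,\qquad\sum_i(\phi^Tk_i)\,p_i=\theta\phi.
\end{equation}
Let $g_i$ be the decomposition function of $\epsilon_ip_i^Tf$ from Proposition \ref{prop:scalar}, and put $g=\sum_ig_ik_i$. Since $k_i\in K$, the first identity in \eqref{eq:dual} shows that $g$ is a decomposition function of $f$. If $f([\lx,\ux])\subseteq[a,b]_K$, then $p_i^Tf$ varies by at most $p_i^T(b-a)$ on the box. So the width of \eqref{eq:encl} is at most
\[
\sum_i(\phi^Tk_i)\,p_i^T(b-a)=\theta\,\phi^T(b-a),
\]
as required.
\end{proof}

Signed decompositions of the identity like \eqref{eq:dual} are also used in quantum circuit cutting \cite{BPS}. We next evaluate $\theta$. The equality case in item 1 is a form of the known trace criterion for simplicial cones \cite{Tam}.

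\begin{prop}\label{prop:values}
\normalfont
The following hold.
\begin{enumerate}
\item[1.] $1\le\theta\le n$, and $\theta=1$ iff $K$ is simplicial.
\item[2.] $\theta=n-1$ for every norm cone in $\R^n$.
\item[3.] $\theta=d$ for the $d\times d$ semidefinite cone.
\end{enumerate}
\end{prop}

\begin{proof}
1. Give $\R^n$ the norm $v\mapsto\min\{\phi^T(k+k'):v=k-k',\ k,k'\in K\}$. For feasible $(T,e)$ and $k\in K$, the vector $Tk$ is the difference of the two elements $\frac12((\phi^Tk)e\pm Tk)$ of $K$, so its norm is at most $\phi^Tk$. Thus $T$ has operator norm at most $1$, and $\tr T\le n$.

By \eqref{eq:YZ}, $(\theta-1)\phi=2Z^T\phi\in K^*$. Hence $\theta\ge1$, and equality forces $Z=0$. In that case all $\epsilon_i$ can be taken positive, and $\sum_i\max\{p_i^Ta,p_i^Tb\}k_i$ is the least upper bound of $a$ and $b$. So $K$ is simplicial. Conversely, if $K$ is generated by a basis $k_i$ with dual basis $p_i$, then
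\[
\tr T=\sum_ip_i^TTk_i\le\sum_i(\phi^Tk_i)(p_i^Te)=1.
\]

2. An optimal pair $(T,e)$ can be averaged over any compact group of linear maps preserving $K$ and $\phi$. Using $(t,z)\mapsto(t,-z)$, we may assume $e=(1,0)$ and $T=\diag(a,B)$. Then \eqref{eq:primal} says that $|a|+\|B\|\le1$ in the operator norm. Hence $\tr T\le|a|+(n-1)\|B\|\le n-1$, with equality for $a=0$ and $B=\Id$.

3. Here $n=d(d+1)/2$. Averaging over orthogonal conjugations gives $e=\Id/d$ and $T(X)=aX+b\tr(X)\Id$. On matrices of rank one, \eqref{eq:primal} says that $|a+b|\le1/d$ and $|b|\le1/d$. The maximum of $\tr T=(a+b)n-b(n-d)$ is therefore $(2n-d)/d=d$.
\end{proof}

\begin{Example}
\normalfont
For the Lorentz cone, let $e_0,\dots,e_{n-1}$ be the standard basis and put $k_j^\pm=e_0\pm e_j\in K=K^*$. Then
\begin{align*}
\Id={}&\tfrac12k_1^+(k_1^+)^T+\tfrac12k_1^-(k_1^-)^T\\
&+\tfrac14\sum_{j=2}^{n-1}(k_j^+-k_j^-)(k_j^+-k_j^-)^T,
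\end{align*}
and expanding the products gives \eqref{eq:dual} with $\theta=n-1$. The resulting enclosure needs only the ranges of the $2(n-1)$ scalar functions $f_0\pm f_j$.
\end{Example}

\subsection{A Matching Lower Bound with Four Variables}

The function in Theorem \ref{thm:upper} has a very special form. The next result shows that no other decomposition function, continuous or not, has a better guarantee.

\begin{thm}\label{thm:lower}
For every $n$ there is a compactly supported $C^\infty$ function $f_*:\R^4\to\R^n$ with the following property. For every proper cone $K\subseteq\R^n$, every $\phi$ interior to $K^*$, and every $C<\theta(K,\phi)$, the function $f_*$ has no $C$-tight decomposition function. Consequently,
\[
\tau_m(K,\phi)=\theta(K,\phi)\qquad\text{for all }m\ge4.
\]
\end{thm}

We first prove the bound for nested enclosures of all polytopes. We then show that the boxes of $\R^4$, although they have only eight parameters, can simulate every inclusion between polytopes. The first step averages over translations, a device familiar from the study of Lipschitz projections and selections \cite{Lin,PY}.

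\begin{lem}\label{lem:trace}
Suppose that each polytope $P\subseteq\R^n$ with nonempty interior is assigned an interval $[a(P),b(P)]_K\supseteq P$ of width at most $Cw(P)$, and that nested polytopes receive nested intervals. Then $C\ge\theta$.
\end{lem}

\begin{proof}
Let $(T,e)$ be optimal in \eqref{eq:primal}, and let $e'-e$ be interior to $K$. Choose a polytope $Q=\{x:u_j^Tx\le1,\ j=1,\dots,M\}$ with $[-e,e]_K\subseteq Q\subseteq[-e',e']_K$. By \eqref{eq:primal},
\begin{equation}\label{eq:uTk}
|u_j^TTk|\le\phi^Tk\qquad\forall k\in K.
\end{equation}
Let $U$ have rows $u_j^T$, and put $P(h)=\{x:Ux\le h\}$. On the open set of $h\in\R^M$ where $P(h)$ has nonempty interior, $b(P(h))$ is increasing and $a(P(h))$ is decreasing. In particular, both are locally bounded and Lebesgue measurable. Let $\tilde b$ and $\tilde a$ be their convolutions with a smooth probability density supported in $[-1,1]^M$. These are smooth near each point $h=Uv+r\mathbf 1$ with $v\in\R^n$ and $r\ge2$, and there $\partial_j\tilde b\in K$ and $-\partial_j\tilde a\in K$. At this point define
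\[
G(v,r)=\tilde a+\tilde b,\qquad W(v,r)=\phi^T(\tilde b-\tilde a).
\]

Every polytope entering the convolution contains $v$ and lies in $v+(r+1)Q$. Hence $\tilde a\preceq v\preceq\tilde b$ and
\begin{equation}\label{eq:Wbound}
0\le W(v,r)\le2C(r+1)\,\phi^Te'.
\end{equation}
It follows that $G(v,r)-2v$ is bounded, uniformly in $v$, for bounded $r$. By \eqref{eq:uTk} and the chain rule,
\begin{align*}
\partial_rW&=\sum_j\big(\phi^T\partial_j\tilde b+\phi^T(-\partial_j\tilde a)\big)\\
&\ge\sum_ju_j^TT(\partial_j\tilde b+\partial_j\tilde a)=\operatorname{div}_v(TG).
\end{align*}
Integrate over $2\le r\le R$ and average over $v\in[-\rho,\rho]^n$. By the divergence theorem, the average of $\operatorname{div}_v(TG)$ tends to $2\tr T=2\theta$ as $\rho\to\infty$, uniformly in $r\in[2,R]$. With \eqref{eq:Wbound}, this gives
\[
2C(R+1)\,\phi^Te'\ge2(R-2)\,\theta.
\]
Now let $R\to\infty$ and $e'\to e$.
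\end{proof}

The next lemma produces a function with prescribed ranges on given boxes.

\begin{lem}\label{lem:smooth}
Let $I_\alpha\subseteq\R^m$ be finitely many boxes, and let $S_\alpha\subseteq\R^n$. Suppose that whenever some of the boxes have a common point, so do the corresponding sets. Then there is a compactly supported smooth $f$ with $f(I_\alpha)\subseteq\conv S_\alpha$ for all $\alpha$.
\end{lem}

\begin{proof}
For each $y\in\bigcup_\alpha I_\alpha$, choose a point $v_y$ common to all $S_\alpha$ with $y\in I_\alpha$, and a bounded neighborhood of $y$ that misses the other boxes. Take a finite smooth partition of unity $(\psi_y)$ on $\bigcup_\alpha I_\alpha$ subordinate to these neighborhoods, and put $f=\sum_y\psi_yv_y$.
\end{proof}

We therefore need many nested boxes with no accidental intersections. We obtain them by overlaying plane rectangles of very different aspect ratios, as in \cite{PT,BCSTT}, and viewing rectangles as points of $\R^4$, as Tomon and Zakharov do \cite{TZ}. Their configuration has two layers. Ours must have arbitrarily many, with exactly regular labels. All rectangles below are closed and axis-parallel, with nonempty interior.

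Let $s\ge2$. Let $\cC\subseteq[0,1]^2$ be a finite set in which distinct points differ by at least $\gamma\in(0,1]$ in each coordinate. Fix $0<\delta<\gamma/s$, let $D=\diag(\delta,\delta^{-1})$, and define
\[
z(c)=\sum_{\sigma=1}^sD^\sigma c_\sigma,\qquad c=(c_1,\dots,c_s)\in\cC^s.
\]
Fixing the entries other than $c_\sigma$, and letting $c_\sigma$ range over all of $[0,1]^2$, gives an affine copy of the unit square. We call it a \emph{$\sigma$-tile}.

\begin{lem}\label{lem:tiles}
For each $\sigma$, different choices of the fixed entries give disjoint $\sigma$-tiles. Hence $z$ is injective on $\cC^s$, and for $\sigma\ne\sigma'$ a $\sigma$-tile and a $\sigma'$-tile share at most one point of $z(\cC^s)$.
\end{lem}

\begin{proof}
Take one point from each of two $\sigma$-tiles. If the fixed entries differ at an index below $\sigma$, let $\rho$ be the least such index. The first coordinates of the points then differ by at least $\delta^\rho(\gamma-s\delta)>0$. Otherwise, let $\rho>\sigma$ be the greatest index where they differ. The second coordinates then differ by at least $\delta^{-\rho}(\gamma-s\delta)>0$. Thus the $\sigma$-tile containing $z(c)$ determines all entries of $c$ except $c_\sigma$, which gives the remaining claims.
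\end{proof}

For a family $V$ divided into layers $V_1,\dots,V_\ell$, a \emph{path} is a sequence $R_i\subset R_{i+1}\subset\dots\subset R_j$ with $R_t\in V_t$ and $i\le j$.

\begin{lem}\label{lem:rect}
For all $s\ge2$ and $\ell\ge1$ there is a finite family $V$ of rectangles, with $\ell$ nonempty layers and with labels in $\Z/s\Z$, satisfying the following.
\begin{enumerate}
\item[(a)] For each label, a member of $V_i$ lies in exactly one member of $V_{i+1}$ with that label if $i<\ell$, and contains exactly one member of $V_{i-1}$ with that label if $i>1$.
\item[(b)] A member of $V$ that lies between the two ends of a path, under inclusion, belongs to the path.
\item[(c)] $(V,\subseteq)$ has the interpolation property.
\item[(d)] A member of $V_1$ is contained in every member of $V$ that it meets.
\end{enumerate}
\end{lem}

\begin{proof}
For $\ell=1$, take one rectangle. Given a family $V$ with $\ell$ layers, scaled into the unit square, we construct one with $\ell+1$ layers.

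The members of $V_1$ are pairwise disjoint by (d). Mark $s$ interior points in each, indexed by $\Z/s\Z$, so that no two marked points share a coordinate. Let $\cC$ be the set of marked points. For $y\in\cC$, let $t(y)$ be its index and $\lambda(y)$ the label of its member of $V_1$. Form the tiles, with $\gamma$ also smaller than all side lengths in $V$.

In each $\sigma$-tile place the affine copy of $V$. Raise its layer numbers by one, and add $\sigma+\sum_{\rho\ne\sigma}\lambda(c_\rho)$ to all its labels. For $\sigma<\sigma'$, every rectangle copied into a $\sigma$-tile is strictly wider and strictly lower than every rectangle copied into a $\sigma'$-tile, because $\delta<\gamma$. With Lemma \ref{lem:tiles}, this shows that inclusions between copied rectangles occur only within one copy.

The new first layer consists of small disjoint squares centered at the points $z(c)$, with labels $\sum_\rho t(c_\rho)$. For each $\sigma$, the point $z(c)$ is interior to the copy, in its $\sigma$-tile, of the member of $V_1$ containing $c_\sigma$. Call this rectangle the \emph{$\sigma$-parent} of the square. Take the squares so small that they lie in all their parents and contain no copied rectangle. By (d) and Lemma \ref{lem:tiles}, a rectangle copied into a $\sigma$-tile either contains the $\sigma$-parent of a square or misses the square. This proves (d) for the new family. It also reduces (b) to the same property within one copy.

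For (a), only the first two layers need checking. The $s$ parents of a square have the distinct labels $\sigma+\sum_\rho\lambda(c_\rho)$, $\sigma=1,\dots,s$. The $s$ squares with a given $\sigma$-parent arise by varying $t(c_\sigma)$ alone, so their labels are distinct too.

For (c), let $A,A'\subseteq B,B'$. We may assume $A\ne A'$, and then $B$ and $B'$ are copied rectangles. They belong to the same copy. This is clear if $A$ or $A'$ is a copied rectangle, and it follows from Lemma \ref{lem:tiles} if both are new squares. Replace any new square among $A,A'$ by its parent in that copy, and apply (c) there.
\end{proof}

We can now prove Theorem \ref{thm:lower}.

\begin{proof}
We construct one function for each finite subset of $\R^n$ and then combine these functions.

\emph{Step 1: the function for a finite set.}
Let $\Sigma\subseteq\R^n$ have $s\ge2$ elements. Take $V$ from Lemma \ref{lem:rect} with $\ell=s!$, and identify the labels with the elements of $\Sigma$. Regard $[x_1,x_2]\times[y_1,y_2]$ as the point $(-x_1,x_2,-y_1,y_2)\in\R^4$, so that inclusion becomes $\le$. A path $\pi$ with first member $\underline\pi$ and last member $\overline\pi$ then spans a box $[\underline\pi,\overline\pi]\subseteq\R^4$.

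Suppose that the boxes of several paths have a common point. Then each of their first members is below each of their last members. Property (c) extends by induction to finite sets, so some member of $V$ lies between all the first and all the last members. By (b), it belongs to all the paths. Their sets of labels therefore have a common element. Lemma \ref{lem:smooth} gives a compactly supported smooth $f_\Sigma$ that maps the box of each path into the convex hull of its labels. In particular, $f_\Sigma$ maps each member of $V$ to its label. Note that $f_\Sigma$ does not depend on $K$ or $\phi$.

\emph{Step 2: nested enclosures for all subsets of $\Sigma$.}
For nonempty $S\subseteq\Sigma$, define a random word $\omega_S$ of length $|S|!$ as follows. If $S=\{v\}$, it is the letter $v$. Otherwise, concatenate independent copies of the words $\omega_{S\setminus\{v\}}$, $v\in S$, in a uniformly random order. The set of letters of $\omega_S$ is exactly $S$.

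Split the layers into consecutive blocks of length $|S|!$. Choose a block uniformly, choose $\omega_S$ independently, and let $\pi_S$ be a uniformly random path through that block whose labels spell $\omega_S$. By (a), a path with a prescribed word is determined by its member in any one layer, and every member of that layer with the correct label occurs. Thus restriction to a sub-block is a bijection from the paths spelling a word to the paths spelling the corresponding subword.

Let $|S|\ge2$ and $v\in S$. The sub-block occupied by $\omega_{S\setminus\{v\}}$ is uniform among the blocks of length $(|S|-1)!$, and it is independent of that subword. Therefore $\pi_S$ contains a subpath with the law of $\pi_{S\setminus\{v\}}$.

Now let $g$ be a $C$-tight decomposition function of $f_\Sigma$ on some box containing $V$, and put
\[
a_\Sigma(S)=\E\,g(\underline\pi_S,\overline\pi_S),\qquad b_\Sigma(S)=\E\,g(\overline\pi_S,\underline\pi_S).
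\]
The image of the box of $\pi_S$ contains $S$ and lies in $\conv S$. Hence $[a_\Sigma(S),b_\Sigma(S)]_K$ contains $S$ and has width at most $Cw(S)$. By the subpath property and the monotonicity of $g$, it contains the interval of each $S\setminus\{v\}$. So nested subsets receive nested intervals.

\emph{Step 3: the function $f_*$.}
Take finite sets $\Sigma_1\subset\Sigma_2\subset\cdots$ with dense union in $\R^n$. For each $j$, take a cube containing both the support of $f_{\Sigma_j}$ and its family $V$. By translations and positive dilations, move these cubes to pairwise disjoint positions in a bounded set. Multiply the $j$th transported function by a positive number so that its $C^j$ norm is at most $2^{-j}$. The sum $f_*$ is smooth and compactly supported.

These operations preserve $C$-tightness. A $C$-tight decomposition function of $f_*$ therefore yields the intervals of Step 2 for every $\Sigma_j$. If $P$ is a polytope with nonempty interior, the vectors $a_{\Sigma_j}(P\cap\Sigma_j)$ and $b_{\Sigma_j}(P\cap\Sigma_j)$ are defined for large $j$. They are bounded, since they enclose a fixed point with width at most $Cw(P)$. Let $a(P)$ and $b(P)$ be their limits along one fixed nonprincipal ultrafilter. The intervals $[a(P),b(P)]_K$ are nested and have width at most $Cw(P)$. Each is closed and contains a dense subset of $P$, so it contains $P$. Lemma \ref{lem:trace} gives $C\ge\theta$.

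The formula for $\tau_m$ follows from Theorem \ref{thm:upper} and $\tau_4\le\tau_m$.
\end{proof}

Let us comment on the scope of this result. For the Lorentz cone, every decomposition function of $f_*$ returns, on some boxes, enclosures that are almost $n-1$ times as wide as necessary, or worse. This comes from nestedness alone, since no restriction was placed on how $g$ is computed. The cubes in Step 3 have sizes tending to zero, so the bound persists if tightness is required only on boxes below a given size. On the other hand, it is a worst-case statement, and it compares order intervals of one fixed cone. It does not exclude that a non-simplicial cone suits a particular system better than an orthant.

\subsection{On Functions of Fewer Than Four Variables}

For norm cones, Theorem \ref{thm:lower} and Proposition \ref{prop:values} give $\tau_4=n-1$. We now show that a bound independent of the dimension and the norm exists exactly when $m\le2$.

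\begin{thm}\label{thm:few}
There is an absolute constant $C_0$ such that $\tau_1\le\tau_2\le C_0$ for every norm cone. For the norm cone in $\R^n$ given by the maximum norm, $\tau_3\ge\frac14\lfloor\log_2n\rfloor$.
\end{thm}

The upper bound uses a theorem of Davies \cite[Theorem 1.2]{Dav}: intersection graphs of path-connected plane sets have Assouad--Nagata dimension at most two. We need the following special case. There is an absolute constant $N$ such that every finite intersection graph of boxes in $\R^2$ has a vertex coloring by three colors with this property: if a sequence of vertices has one color, and consecutive terms are at graph distance at most $2$, then its ends are at graph distance at most $N$.

\begin{proof}
We construct a decomposition function for $m=2$. The bound for $m=3$ is proved in the Appendix.

Put $e=(1,0)$ and $|(t,z)|=|t|+\|z\|$, so that $|v|\le r$ iff $\pm v\preceq re$. All distances below refer to $|\cdot|$. Since $k\preceq2(\phi^Tk)e$ for $k\in K$, we have $\diam S\le2w(S)$.

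\emph{Step 1: ranks and centers.}
For $j\in\Z$, let $\cQ_j$ be the set of boxes $I$ with $\diam f(I)\le2^j$. Given a coloring $\chi_j:\cQ_j\to\{0,1,2\}$, link two boxes of the same color if some member of $\cQ_j$ meets both. Call the resulting connected classes \emph{clusters}. We can choose $\chi_j$ so that the images of the boxes in any cluster have a union of diameter at most $(N+1)2^j$. Indeed, Davies' theorem gives such a coloring for each finite subfamily. Any violation involves finitely many boxes, so compactness of $\{0,1,2\}^{\cQ_j}$ gives one for $\cQ_j$. Choose a point of each such union as the \emph{center} of the cluster.

A \emph{marked box} is a pair $(I,j)$ with $I\in\cQ_j$. Its \emph{rank} is $3j+\chi_j(I)$, and its center is that of its cluster. Put $\kappa(\rho)=2(N+1)2^{\rho/3}$ and $\kappa(-\infty)=0$. By construction:
\begin{enumerate}
\item[(i)] two marked boxes of rank $\rho$ that both meet a marked box of rank at most $\rho$ have the same center;
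\item[(ii)] two intersecting marked boxes of ranks at most $\rho$ have centers within distance $\kappa(\rho)$.
\end{enumerate}

\emph{Step 2: definition of $g$.}
Given $x,y\in\R^2$, let $\cA$ consist of the marked boxes $[a,b]$ with $a\le x$ and $y\le b$. Let $\cB$ consist of those with $a\le y$ and $x\le b$. Both families are nonempty. Every member of $\cA$ meets every member of $\cB$, because the lower corner of each is below the upper corner of the other. Let $\alpha,\beta\in\Z\cup\{-\infty\}$ be the infima of the ranks in $\cA$ and $\cB$, and let $\mu=\max\{\alpha,\beta\}$. By (ii), for each integer $\rho\ge\mu$, the members of $\cA\cup\cB$ of rank at most $\rho$ have centers within $2\kappa(\rho)$ of one another.

If $\mu$ is finite, let $c$ be the center of a member of rank $\mu$ in a family whose infimum is $\mu$. By (i), this does not depend on the choices. If $\mu=-\infty$, let $c$ be the limit of the centers of members of $\cA\cup\cB$ as their ranks tend to $-\infty$. In both cases,
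\begin{enumerate}
\item[(iii)] for each integer $\rho\ge\mu$, the point $c$ is within $2\kappa(\rho)$ of the center of every member of $\cA\cup\cB$ of rank at most $\rho$.
\end{enumerate}
Define
\[
g(x,y)=c+20\big(\kappa(\beta)-\kappa(\alpha)\big)e.
\]
If $x=y$, the box $\{x\}$ belongs to both families with arbitrarily low ranks, so $g(x,x)=f(x)$.

\emph{Step 3: monotonicity.}
Let $x\le x'$ and $y'\le y$, and use primes for the objects of $(x',y')$. Then $\cA\subseteq\cA'$ and $\cB'\subseteq\cB$. Hence $\alpha'\le\alpha$ and $\beta\le\beta'$, and the coefficient of $e$ does not decrease. Let $\rho=\max\{\alpha,\beta'\}$.

If $\rho=-\infty$, both $c$ and $c'$ are limits along $\cA$, so $c=c'$. If $\rho$ is finite and either $\alpha=\alpha'=\rho$ or $\beta=\beta'=\rho$, one marked box defines both points, so again $c=c'$. In the remaining case, $\alpha'<\alpha=\rho$ or $\beta<\beta'=\rho$. The coefficient of $e$ then increases by at least
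\[
20(1-2^{-1/3})\kappa(\rho)\ge4\kappa(\rho).
\]
Applying (iii) to a member of $\cA\subseteq\cA'$ of rank at most $\rho$ gives $|c-c'|\le4\kappa(\rho)$. In all cases, $g(x,y)\preceq g(x',y')$.

\emph{Step 4: tightness.}
Interchanging $x$ and $y$ interchanges $\cA$ and $\cB$ and preserves $c$. If $I=[\lx,\ux]\in\cQ_j$, then $\beta\le3j+2$ at $(\ux,\lx)$. So \eqref{eq:encl} has width at most $40\kappa(3j+2)\le160(N+1)2^j$. If $f$ is constant on $I$, let $j\to-\infty$. Otherwise, the least admissible $j$ satisfies $2^j\le2\diam f(I)\le4w(f(I))$. Thus $C_0=640(N+1)$ suffices.
\end{proof}

The constant $C_0$ is very large, and this $g$ need not be continuous, so the result is not meant for computation. The restriction to norm cones cannot be dropped, even for one variable.

\begin{Example}
\normalfont
Consider the semidefinite cone, with matrix units $E_{ij}$. Put $\epsilon=(d-1)^{-1/2}$ and $X_j=\epsilon(E_{1j}+E_{j1})$ for $2\le j\le d$. Let $f$ be a continuous curve that stays in the union of the segments $\conv\{\pm X_j\}$ and maps a subinterval $I_j$ of $[0,1]$ onto the $j$th segment. Since $\pm X_j\preceq\epsilon(E_{11}+E_{jj})$ and $\pm X_j\preceq\diag(1,\epsilon^2,\dots,\epsilon^2)$, we have $w(f(I_j))\le4\epsilon$ and $w(f([0,1]))\le4$.

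For a $C$-tight $g$, let $M^{(j)}$ and $M$ be the upper end minus the lower end of \eqref{eq:encl} on $I_j$ and on $[0,1]$. From $M^{(j)}\succeq\pm2X_j$ we get $M^{(j)}_{11}M^{(j)}_{jj}\ge4\epsilon^2$. Since $M^{(j)}_{11}\le4C\epsilon$, it follows that $M_{jj}\ge M^{(j)}_{jj}\ge\epsilon/C$. Hence $4C\ge\tr M\ge(d-1)\epsilon/C$, and $\tau_1\ge\frac12(d-1)^{1/4}$.
\end{Example}

\subsection{On the Order of the Domain}

A change of coordinates extends the above results to any simplicial order on the domain. For other orders, with boxes replaced by order intervals, no finite factor is possible.

\begin{prop}\label{prop:domain}
\normalfont
If $\R^m$ is ordered by a proper cone that is not simplicial, then some smooth $f:\R^m\to\R$ has no $C$-tight decomposition function for any $C$.
\end{prop}

\begin{proof}
Since interpolation fails, there are $x,y'\preceq y,x'$ such that the compact order intervals $[x,y]$ and $[y',x']$ are disjoint. Take $f=1$ on the first and $f=0$ on the second. Tightness forces $g(x,y)=1$ and $g(x',y')=0$, whereas monotonicity gives $g(x,y)\le g(x',y')$.
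\end{proof}

\begin{rem}
\normalfont
This obstruction disappears if Definition \ref{def:dec} is weakened to ask only for nested enclosures of the images of order intervals. The construction of Theorem \ref{thm:upper} then works for every proper domain cone, using infima and suprema over order intervals. The proof of Theorem \ref{thm:lower} uses only nestedness and the order relations within $V$. So the factor $\theta$ remains optimal whenever $(\R^4,\le)$ has a linear order embedding into the domain. For example, diagonal matrices give such an embedding for the semidefinite cone with $d\ge4$. The optimal factor for its self-maps, in this weaker sense, is therefore exactly $d$.
\end{rem}

\section{Conclusion}

This paper determined how tight decomposition functions can be when the domain is ordered element-wise and the image space by a general proper cone. With four or more variables, the optimal worst-case factor is the value of the conic program \eqref{eq:primal}, and a fixed combination of scalar tight decompositions attains it. For norm cones, a dimension-free factor exists for two variables but not for three. We have not determined the true growth for three variables. For the maximum norm it lies between $\frac14\lfloor\log_2n\rfloor$ and $n-1$.

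\section*{Appendix}

Here we prove the bound on $\tau_3$ in Theorem \ref{thm:few}. The third variable is used to branch between plane configurations, in the spirit of Burling's construction \cite{Bur}.

\begin{lem}\label{lem:branch}
Let $H\ge0$ and $L\ge2$ be integers. There are finite nonempty families $\cR(\nu)$, each of pairwise disjoint rectangles, indexed by the strings $\nu\in\{1,2\}^j$ with $0\le j\le H$, and a vector $\chi(A)\in\Z^H$ for each \emph{atom} $A\in\cR(\emptyset)$, such that the following hold for $\nu$ of length $j$.
\begin{enumerate}
\item[(a)] If $j<H$ and $\sigma\in\{1,2\}$, every member of $\cR(\nu)$ lies in a member of $\cR(\nu\sigma)$, and each of the latter contains exactly two of the former.
\item[(b)] On the atoms in one member of $\cR(\nu)$, each of the first $j$ coordinates of $\chi$ varies by at most $1$, and the other coordinates are constant.
\item[(c)] If $j<H$, the two matchings of $\cR(\nu)$ given by (a) form disjoint cycles of length $2L$. On each cycle, coordinate $j+1$ of $\chi$ takes two values that differ by $L$.
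\end{enumerate}
\end{lem}

\begin{proof}
For $H=0$, take one atom. Given a configuration for $H-1$ in the unit square, mark $L$ interior points in each atom, with indices $t\in\Z/L\Z$ and with no shared coordinates. Form the tiles of Lemma \ref{lem:tiles} with $s=2$. Let the new $\cR(\sigma\nu)$ consist of the copies of $\cR(\nu)$ in all $\sigma$-tiles. The new atoms are small squares around those $z(c_1,c_2)$ for which $t(c_1)-t(c_2)\in\{0,1\}$.

The $2L$ admissible pairs of indices form a cycle, in which two pairs are adjacent if they agree in one entry. Number them $0,1,\dots,L,L-1,\dots,1$ around this cycle, and let this number be the first coordinate of the new $\chi$. Let the other coordinates be $\chi(A_1)+\chi(A_2)$, where $A_i$ is the old atom containing $c_i$.

Each copy of an old atom contains exactly two new atoms, and each pair $(A_1,A_2)$ gives one cycle. This proves (a) and (c) for $j=0$. Among the new atoms of one tile, the first coordinate takes two consecutive values, and the other coordinates are the old ones plus a constant vector. The remaining claims follow by induction.
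\end{proof}

We now prove that $\tau_3\ge q/4$, where $q=\lfloor\log_2n\rfloor$.

\begin{proof}
Apply Lemma \ref{lem:branch} with $H=2^q-1$, and pad $\chi$ with zeros to obtain vectors in $\R^{n-1}$. Choose compact intervals $J(\nu)$ such that $J(\nu1)$ and $J(\nu2)$ are disjoint subintervals of $J(\nu)$. Consider the boxes $R\times J(\nu)$ with $R\in\cR(\nu)$. If several of them have a common point, their strings are prefixes of one another. Their rectangles are then nested and share an atom. Lemma \ref{lem:smooth} gives a smooth $f:\R^3\to\R^n$ with
\[
f(R\times J(\nu))\subseteq\{0\}\times\conv\{\chi(A):A\subseteq R\}.
\]
By (b), this set lies in an order interval of the form $[(-\frac12,v),(\frac12,v)]_K$, which has width $1$.

Let $g$ be $C$-tight. For a box $I=[\lx,\ux]$ contained in one of these boxes, write $g(\ux,\lx)=(r(I),c(I))$. Then $0\le r(I)\le C$, and $\|c(I)-v\|_\infty\le C$ whenever $(0,v)\in f(I)$. For two such boxes $I\subseteq I'$, monotonicity gives
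\begin{equation}\label{eq:balls}
\|c(I')-c(I)\|_\infty\le r(I')-r(I).
\end{equation}

Choose $\nu\in\{1,2\}^H$ and an atom, uniformly and independently. Let $R_i\in\cR(\nu_1\cdots\nu_i)$ contain the atom, and let $J_j=J(\nu_1\cdots\nu_j)$. For $0\le i\le j\le H$, put
\[
r_{i,j}=\E\,r(R_i\times J_j),\qquad c_{i,j}=c(R_i\times J_j).
\]
If $i\le t<j$, the box $R_i\times J_j$ lies in both $R_i\times J_t$ and $R_{t+1}\times J_j$. By \eqref{eq:balls},
\begin{equation}\label{eq:three}
\E\|c_{i,t}-c_{t+1,j}\|_\infty\le r_{i,t}+r_{t+1,j}-2r_{i,j}.
\end{equation}

To bound the left side from below, fix $\nu_1,\dots,\nu_t$. The pair $(R_t,\nu_{t+1})$ specifies a uniformly random vertex of the cycles in (c), together with a uniformly random incident edge. Given this pair, the conditional mean of $c_{i,t}$ depends only on the vertex, and that of $c_{t+1,j}$ depends only on the edge. Coordinate $t+1$ of a vertex mean is within $C$ of the value of that coordinate of $\chi$ on the vertex. So the closed polygon through the alternating vertex and edge means of one cycle has length at least $2(L-2C)$. It has $4L$ sides, one for each incidence. By Jensen's inequality, the left side of \eqref{eq:three} is at least $\eta=\frac12-C/L$. Therefore
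\[
r_{i,j}\le\tfrac12(r_{i,t}+r_{t+1,j})-\tfrac12\eta.
\]
Bisecting the index range $\{0,\dots,H\}$ a total of $q$ times gives $0\le r_{0,H}\le C-q\eta/2$. If $C$ is admissible for every locally bounded $f$, this holds for every $L$. Letting $L\to\infty$ gives $C\ge q/4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} M.~Abate and S.~Coogan. Improving the fidelity of mixed-monotone reachable set approximations via state transformations. arXiv:2010.01065, 2020.

\bibitem{ADC} M.~Abate, M.~Dutreix, and S.~Coogan. Tight decomposition functions for continuous-time mixed-monotone systems with disturbances. arXiv:2003.07975, 2020.

\bibitem{AT} C.~D. Aliprantis and R.~Tourky. \emph{Cones and Duality}. American Mathematical Society, 2007.

\bibitem{BCSTT} A.~Basit, A.~Chernikov, S.~Starchenko, T.~Tao, and C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. arXiv:2009.02922, 2020.

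\bibitem{BV} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{BPS} L.~Brenner, C.~Piveteau, and D.~Sutter. Optimal wire cutting with classical communication. arXiv:2302.03366, 2023.

\bibitem{Bur} J.~P. Burling. \emph{On Coloring Problems of Families of Polytopes}. PhD thesis, University of Colorado, 1965.

\bibitem{CA} S.~Coogan and M.~Arcak. Efficient finite abstraction of mixed monotone systems. In \emph{Hybrid Systems: Computation and Control}, 2015.

\bibitem{Dav} J.~Davies. String graphs are quasi-isometric to planar graphs. arXiv:2510.19602, 2025.

\bibitem{JC} S.~Jafarpour and S.~Coogan. Monotonicity and contraction on polyhedral cones. arXiv:2210.11576, 2022.

\bibitem{Kad} R.~V. Kadison. Order properties of bounded self-adjoint operators. \emph{Proc. Amer. Math. Soc.}, 2, 1951.

\bibitem{KY} M.~Khajenejad and S.~Z. Yong. Tight remainder-form decomposition functions with applications to constrained reachability and guaranteed state estimation. arXiv:2103.08638, 2021.

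\bibitem{Lin} J.~Lindenstrauss. On nonlinear projections in Banach spaces. \emph{Michigan Math. J.}, 11, 1964.

\bibitem{PT} J.~Pach and G.~Tardos. Coloring axis-parallel rectangles. \emph{J. Combin. Theory Ser. A}, 117, 2010.

\bibitem{PY} K.~Przes{\l}awski and D.~Yost. Continuity properties of selectors and Michael's theorem. \emph{Michigan Math. J.}, 36, 1989.

\bibitem{Tam} B.-S. Tam. Some results of polyhedral cones and simplicial cones. \emph{Linear and Multilinear Algebra}, 4, 1977.

\bibitem{TZ} I.~Tomon and D.~Zakharov. Tur\'an-type results for intersection graphs of boxes. arXiv:2009.04380, 2020.

\bibitem{YMO} L.~Yang, O.~Mickelin, and N.~Ozay. On sufficient conditions for mixed monotonicity. arXiv:1803.04528, 2018.

\bibitem{YO} L.~Yang and N.~Ozay. Tight decomposition functions for mixed monotonicity. In \emph{IEEE Conference on Decision and Control}, 2019.

\end{thebibliography}

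\end{document}
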